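\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\EE}{\mathcal E}
\newcommand{\MM}{\mathcal M}
\newcommand{\BB}{\mathcal B}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}

\begin{document}

\title{\bf\Large Sums of Multiple Wigner Integrals That Are Exactly Semicircular}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
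We construct a self-adjoint polynomial of degree four in finitely many free semicircular variables whose law is exactly the semicircular law. Hence, on the sum of the first four Wigner chaoses, semicircularity does not force the contractions of the kernels to vanish. For polynomials in finitely many variables the degree is optimal: a semicircular polynomial of degree at most three is linear. More generally, let $R$ be a real rational function that is bounded on the real line, vanishes at the origin and has integer residues. We show that $Cw+R(w)$ is the $R$-transform of a polynomial of degree four for all large $C$. It follows that Cram\'er's theorem fails on the sum of the first four Wigner chaoses, and that no finite number of moments identifies the semicircular law there.
\end{abstract}

\section{Introduction}

The fourth-moment theorem of Nualart and Peccati \cite{NP05} has two parts. For a normalized sequence in a fixed Wiener chaos, Gaussian convergence can be read from a single moment. It can also be read from the kernels, since it occurs exactly when their nontrivial contractions tend to zero. Basse-O'Connor, Kramer-Bang and Svendsen \cite{BKS25} obtained such a theorem for sums of two chaoses of opposite parity. For general finite sums the fourth moment is not enough, but the Gaussian law still constrains the kernels. Indeed, by the tail estimate in \cite[Theorem 6.12]{J97}, a centered finite sum of multiple Wiener integrals is Gaussian only if it lies in the first chaos.

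In free probability the Gaussian law is replaced by the semicircular law, and Wiener integrals are replaced by the Wigner integrals $I_n(f)$ of Biane and Speicher \cite{BS98}. Kemp, Nourdin, Peccati and Speicher \cite{KNPS12} proved the fourth-moment theorem in each Wigner chaos and deduced that no nonzero Wigner integral of order at least two is semicircular. Rates of convergence were given by Bourguin and Campese \cite{BC18} and by C\'ebron \cite{C21}.

Kemp and Miyagawa \cite{KM25} treated $F_N=I_q(f_N)+I_r(g_N)$, where $q,r$ have opposite parity, the kernels are mirror symmetric and $\tau(F_N^2)=1$. They showed that each of the following conditions implies the other two:
\begin{enumerate}
\item $\tau(F_N^4)\to2$;
\item all nontrivial contractions $f_N\stackrel{l}{\frown}f_N$ and $g_N\stackrel{l}{\frown}g_N$ tend to zero;
\item $F_N$ converges in distribution to the standard semicircular law.
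\end{enumerate}
Chen and Li \cite{CL26} gave Wasserstein bounds in this setting. They also exhibited a sum of integrals of orders one and three that has the second and fourth moments of a semicircular variable without being semicircular. Earlier, Bourguin and Breton \cite{BB13} proved a Cram\'er theorem on Wigner space: if a sum of freely independent Wigner integrals with convergent variances has a semicircular limit, then so does each summand. They asked whether this extends to more general variables. For arbitrary bounded operators it does not, by a theorem of Bercovici and Voiculescu \cite{BV95}.

The example of Chen and Li shows that condition 1 does not imply condition 3 for general sums. It leaves a more basic question open. Does condition 3 always imply condition 2? In particular, must a finite sum of Wigner integrals that is exactly semicircular lie in the first chaos? The classical analogue and the free results above all point to a positive answer. We show that the answer is negative.

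Throughout, a \emph{semicircular system} is a finite family of free standard semicircular variables, and a \emph{Wigner polynomial} is a self-adjoint noncommutative polynomial in such a family. Equivalently, it is a finite sum $\sum_nI_n(f_n)$ whose kernels are mirror symmetric finite linear combinations of elementary tensors. Its degree is the largest $n$ with $f_n\ne0$. Our main result is the following.

\begin{theorem}\label{main}
\begin{enumerate}[(i)]
\item There is a Wigner polynomial
\[
F=I_1(f_1)+I_2(f_2)+I_3(f_3)+I_4(f_4),\qquad f_4\ne0,
\]
whose law is exactly the standard semicircular law.
\item A Wigner polynomial of degree at most three with the standard semicircular law lies in the first chaos.
\end{enumerate}
\end{theorem}

A nonzero mirror symmetric kernel has a nonzero first contraction with itself. So the constant sequence $F_N=F$ has a semicircular limit, while $f_4\stackrel{1}{\frown}f_4\ne0$. Part (ii) concerns finitely many variables; we do not prove it for arbitrary square-integrable kernels.

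Part (i) is the case $R=0$ of a realization theorem.

\begin{theorem}\label{real}
Let $R$ be a real rational function that is bounded on $\RR$, satisfies $R(0)=0$, and has an integer residue at each of its poles in $\mathbb C$. Then for every sufficiently large $C$ there is a Wigner polynomial of degree exactly four whose $R$-transform is $Cw+R(w)$.
\end{theorem}

That small analytic perturbations of the semicircular $R$-transform belong to probability measures goes back to \cite{BV95}, and laws with rational $R$-transform are studied in \cite{M21}. The new point is that they are attained by polynomials of a fixed degree. In the converse direction, Shlyakhtenko and Skoufranis \cite{SS15} proved that every Wigner polynomial has an algebraic Cauchy transform.

\begin{corollary}\label{cor}
\begin{enumerate}[(a)]
\item There are two freely independent Wigner polynomials of degree four, neither of them semicircular, whose sum is standard semicircular.
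\item For every $N$ there is a Wigner polynomial of degree four that is not semicircular but has the first $N$ moments of the standard semicircular law.
\item For every $\varepsilon>0$ there is a standard semicircular Wigner polynomial, of a degree depending on $\varepsilon$, whose component in the first chaos has $L^2$-norm less than $\varepsilon$.
\end{enumerate}
\end{corollary}

By (a), the theorem of Bourguin and Breton does not extend to summands with finite chaos expansions.

The proof of Theorem \ref{real} treats the resolvent equation as an inverse problem. We prescribe a conditional expectation of the resolvent of $F$ in terms of rational functions of a real parameter, and then solve for $F$. The equation for the covariance of the unknown part of $F$ is linear, but its solution has to be symmetric and positive. Positivity can be arranged by adding a large free semicircular variable. The obstruction to symmetry splits into a function of one variable, which contains a logarithm, and a remainder that vanishes to third order on the diagonal. We cancel the two separately. The construction uses a very large number of variables, which we have not tried to reduce.

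Section 2 collects the tools from free probability. Theorem \ref{real} is proved in Section 3, and Theorem \ref{main} and Corollary \ref{cor} in Section 4.

\section{Notation and Basic Facts of Free Probability}

\subsection{Wigner chaos}

Let $(\mathcal A,\tau)$ be the tracial von Neumann algebra of a free Brownian motion. Real orthonormal functions $e_1,\dots,e_d\in L^2(\RR_+)$ give a semicircular system $x_i=I_1(e_i)$. Let $U_0=1$, $U_1=x$, $U_2=x^2-1,\dots$ be the orthonormal polynomials of the standard semicircular law $\mu_{\rm sc}$. If consecutive indices are distinct, then \cite{BS98}
\begin{equation}\label{wick}
I_{n_1+\dots+n_r}\left(e_{i_1}^{\otimes n_1}\otimes\dots\otimes e_{i_r}^{\otimes n_r}\right)=U_{n_1}(x_{i_1})\cdots U_{n_r}(x_{i_r}).
\end{equation}
Thus the degree of a polynomial in $x_1,\dots,x_d$ is its highest chaos order. Let $\partial_i$ be the derivation with $\partial_ix_j=\delta_{ij}1\otimes1$. We shall use the integration by parts formula
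\begin{equation}\label{SD}
\tau(x_iG)=(\tau\otimes\tau)(\partial_iG).
\end{equation}

\subsection{Scalar and operator-valued \texorpdfstring{$R$}{R}-transforms}

The $R$-transform of a bounded self-adjoint $F$ is $R_F(w)=\sum_{n\ge1}\kappa_n(F)w^{n-1}$, where the $\kappa_n$ are the free cumulants. For small real $w$,
\begin{equation}\label{scalarR}
\tau\left[\left(1+wR_F(w)-wF\right)^{-1}\right]=1,
\end{equation}
and by monotonicity no other small real number can replace $wR_F(w)$ in this identity. The variable $F$ is standard semicircular exactly when $R_F(w)=w$.

Let $\BB$ be a von Neumann subalgebra with conditional expectation $E_\BB$ and cumulants $\kappa^\BB_n$. For $Z\in\mathcal A$ and small $B\in\BB$, put $R_Z^\BB(B)=\sum_{n\ge1}\kappa_n^\BB(ZB,\dots,ZB,Z)$. If $B$ is near $1$ and $w$ is small, then $G=E_\BB[(B-wZ)^{-1}]$ satisfies $G^{-1}+wR^\BB_Z(wG)=B$; see \cite[Chapter 9]{MS17}. The left side is an injective function of $G$ near $1$. Therefore
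\begin{equation}\label{opR}
E_\BB\left[\left(D^{-1}+wR_Z^\BB(wD)-wZ\right)^{-1}\right]=D
\end{equation}
for $D\in\BB$ near $1$ and small $w$. If $y_1,\dots,y_n$ lie in an algebra free from $\BB$ and $B_i\in\BB$, then by \cite[Theorem 3.6]{NSS02}
\begin{equation}\label{NSS}
\kappa_n^\BB(y_1B_1,\dots,y_{n-1}B_{n-1},y_n)=\kappa_n(y_1,\dots,y_n)\,\tau(B_1)\cdots\tau(B_{n-1}).
\end{equation}

The next lemma is a standard form of the additivity of the $R$-transform; compare Haagerup \cite{H97}.

\begin{lemma}\label{freesum}
Let $(x_j)$ be a semicircular system. Let $\Theta_j$ be real polynomials, sufficiently close to $1$ on $[-2,2]$, with $\tau[\Theta_j(x_j)^{-1}]=1$. Put $D=\big(1+\sum_j(\Theta_j(x_j)-1)\big)^{-1}$. Then $\tau[p(x_j)D]=\tau[p(x_j)\Theta_j(x_j)^{-1}]$ for every $j$ and every polynomial $p$.
\end{lemma}

\begin{proof}
The variables $a_j=\Theta_j(x_j)^{-1}-1$ are centered. Grouping equal consecutive indices in the Neumann series gives $D=1+\sum_{r\ge1}\sum_{j_1\ne j_2\ne\dots\ne j_r}a_{j_1}\cdots a_{j_r}$. By freeness, $\tau[p(x_j)a_{j_1}\cdots a_{j_r}]=0$ unless $r=1$ and $j_1=j$.
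\end{proof}

\subsection{Bernstein--Szeg\H{o} measures}

For $t,s\in\RR$ and $g,h>0$, put $p_1=x-t$, $p_2=(x-s)p_1-g$, and
\begin{equation}\label{Theta}
\Theta=\frac{p_2^2}{h}-\frac{xp_1p_2}{g}+\frac{hp_1^2}{g^2}.
\end{equation}
Note that $\Theta=1$ when $(t,s,g,h)=(0,0,1,1)$. Put also
\begin{equation}\label{moments}
\begin{gathered}
m_0=1,\qquad m_1=t,\qquad m_2=t^2+g,\qquad m_3=t^3+2tg+gs,\\
m_4=(t^2+g)^2+g(t+s)^2+h.
\end{gathered}
\end{equation}
The following facts are classical. Formula \eqref{sumrule} is a finite-rank case of the Killip--Simon sum rule \cite{KS03}.

\begin{lemma}\label{BS}
For $(t,s,g,h)$ near $(0,0,1,1)$, the measure $\Theta^{-1}d\mu_{\rm sc}$ has moments $m_0,\dots,m_4$, and
\begin{equation}\label{sumrule}
2\int\log\Theta\,d\mu_{\rm sc}=t^2+s^2+2\left(g+\frac hg-2\right)-2\log h.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be the spectral measure of the Jacobi matrix with diagonal $t,s,0,0,\dots$ and off-diagonal $\sqrt g,\sqrt{h/g},1,1,\dots$. Its first moments are \eqref{moments}. At $z=\zeta+\zeta^{-1}$, $|\zeta|<1$, its Cauchy transform is $\zeta^2(z-s-\zeta h/g)/J(\zeta)$, where
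\[
J(\zeta)=\zeta^2\left(p_2(z)-\frac hg\zeta p_1(z)\right)=1-(s+t)\zeta+\left(2+st-g-\frac hg\right)\zeta^2+\cdots
\]
is a polynomial close to $1$. Hence $J$ has no zero in the closed unit disc, and Stieltjes inversion gives $d\mu=h|J(e^{i\theta})|^{-2}d\mu_{\rm sc}$ at $x=2\cos\theta$. Expanding the square gives $|J(e^{i\theta})|^2=h\Theta(x)$. Finally, $d\mu_{\rm sc}=(1-\cos2\theta)\,d\theta/\pi$ on $[0,\pi]$, so $\int\log|J|^2d\mu_{\rm sc}$ is minus the coefficient of $\zeta^2$ in $\log J$. This gives \eqref{sumrule}.
\end{proof}

\section{Proof of Theorem \ref{real}}

Fix $R$ as in the theorem. We use a real parameter $u$ and set
\[
w=u+u^3,\qquad \varrho=\frac{u^2}{1+u^2},\qquad \xi=\frac{w^2}{1+w^2}.
\]
Let $\OO$ be the algebra of real rational functions of $u$ that are bounded on $\RR$. It contains $R(w)/w$. Every nonnegative element of $\OO$ is a sum of two squares in $\OO$, because every nonnegative real polynomial is a sum of two squares. We regard elements of the algebraic tensor product $\OO\otimes\OO$ as functions of $(u,v)$, and write
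\[
f=f(u),\qquad \hat f=f(v),\qquad \Delta f=\hat f-f.
\]

\subsection{Blocks, links and systems}

\begin{definition}
A \emph{block} is a triple $(t,s,h)$ in $\OO$ such that $t(0)=s(0)=0$, $h(0)=1$, and $(1+w^2)h$ lies between two positive constants. It is \emph{standard} if $h=1/(1+w^2)$.
\end{definition}

Given a block, define $g$ by $1/g=1/h+w^2$. Let $\Theta_u$ be the polynomial \eqref{Theta}, and let $\mu_u$ be the linear functional on polynomials of degree at most four with moments \eqref{moments}. Put
\begin{gather}
b=-\partial_u\Theta_u\big|_{u=0}=t'(0)\,x+h'(0)\,(x^2-1)+s'(0)\,(x^3-2x),\label{b}\\
\sigma_u=\frac{1-wb-\Theta_u}{w^2}.\label{sigma}
\end{gather}
The numerator in \eqref{sigma} vanishes to second order at $u=0$, and its coefficients are $O(1+w^2)$. So the coefficients of $\sigma_u$ lie in $\OO$. Since $1/h-1/g=-w^2$, the polynomial $\sigma_u$ is monic of degree four.

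\begin{definition}
A \emph{link} of multiplicity $n\in\{1,2,\dots\}$ joins two standard blocks that have $s=0$ and, respectively, $t=t_1:=u/(1+u^2)$ and $t=t_2:=t_1^2$. For a link we write
\[
M_i=t_i^2+g,\qquad \gamma=\frac1{1-w^2M_1M_2}.
\]
\end{definition}

Here $t_1^2=\varrho(1-\varrho)$, $w^2t_1^2t_2^2=\varrho^4$, $w^2g\le\frac12$ and $g\le1-\varrho$. It follows that $1/\gamma=1-\varrho^4-w^2g\,(t_1^2+t_2^2+g)$ lies between $\frac12(1-\varrho)$ and $4(1-\varrho)$. Thus
\begin{equation}\label{gamma}
\tfrac14(1+u^2)\le\gamma\le2(1+u^2),\qquad \gamma M_1,\ \gamma M_2\in\OO.
\end{equation}

A \emph{system} $\mathscr S$ is a finite family of blocks, some disjoint pairs of which are joined by links. We take a semicircular system $(x_j)$ with one variable for each block. For $d\le4$ let $\EE_d$ be the real span of $1$ and the powers $x_j^a$ with $a\le d$. Define $\phi_u:\EE_4\to\RR$ by $\phi_u(p(x_j))=\mu_{j,u}(p)$. The \emph{force} of $\mathscr S$ is
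\begin{equation}\label{force}
\Sigma^{\mathscr S}_u=\sum_j\sigma_{j,u}(x_j)-\sum_{\text{links}}n\gamma\left(M_2x_{j_1}^2+M_1x_{j_2}^2\right),
\end{equation}
where $j_1,j_2$ are the two blocks of the link and $n$ is its multiplicity. The \emph{pairing} of $\mathscr S$ is
\[
k_{\mathscr S}(u,v)=\phi_v\left(\Sigma_u^{\mathscr S}\right)\in\OO\otimes\OO.
\]
It is a sum of one term for each block and one for each link. In particular, pairings add under disjoint unions of systems. Finally, put
\[
k_R(u,v)=\frac{R(w)}w,\qquad \Sigma_u=\frac{R(w)}w+\Sigma_u^{\mathscr S}.
\]

We call a real polynomial in two commuting variables a \emph{good sum of squares} if it is a sum of squares of real linear combinations of
\begin{equation}\label{monomials}
1,\quad x,\quad y,\quad xy,\quad x^2,\quad y^2,\quad x^2y,\quad xy^2.
\end{equation}

\begin{proposition}\label{construct}
Let $\mathscr S$ be a system with at least one link, and let $C\in\RR$. Suppose that there is a tensor $K\in\EE_4\otimes\EE_4$ such that
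\begin{equation}\label{Keq}
(\id\otimes\phi_u)K=C+\Sigma_u\quad\text{for all }u.
\end{equation}
Suppose also that $K$ is symmetric and that $K=\sum_{j,l}K_{jl}(x_j\otimes1,1\otimes x_l)$, where each $K_{jl}$ is a good sum of squares. Then some Wigner polynomial of degree four has $R$-transform $Cw+R(w)$.
\end{proposition}

\begin{proof}
Write $K=\sum_\alpha H_\alpha^2$ with $H_\alpha=\sum_{a,a'}H_{\alpha,aa'}\,x_{j(\alpha)}^a\otimes x_{l(\alpha)}^{a'}$, where the coefficients are real and $a+a'\le3$. Enlarge the semicircular system by new variables. Use two of them for each $\alpha$ to form a standard circular variable $c_\alpha$. Use $2n$ of them for each link to form $X=\sum_{i=1}^ny_iz_i$. Put $Z_\alpha=\sum_{a,a'}H_{\alpha,aa'}\,x_{j(\alpha)}^ac_\alpha x_{l(\alpha)}^{a'}$ and
\begin{gather*}
Z=\frac1{\sqrt2}\sum_\alpha\left(Z_\alpha+Z_\alpha^*\right)+\sum_{\text{links}}\left(x_{j_1}Xx_{j_2}+x_{j_2}X^*x_{j_1}\right),\\
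F=\sum_jb_j(x_j)+Z.
\end{gather*}
This is a Wigner polynomial of degree at most four. It contains the monomials $x_{j_1}y_iz_ix_{j_2}$, so its degree is exactly four.

Let $\BB$ be generated by the $x_j$, and for small $u$ put $D=\big(1+\sum_j(\Theta_{j,u}(x_j)-1)\big)^{-1}$. Lemmas \ref{freesum} and \ref{BS} give $\tau(pD)=\phi_u(p)$ for $p\in\EE_4$. In particular $\tau(D)=1$.

We compute $R_Z^\BB(wD)$ from \eqref{NSS}. Mixed cumulants of distinct $c_\alpha$ and $X$ vanish. The only nonzero cumulants of $c_\alpha$ are $\kappa_2(c_\alpha,c_\alpha^*)=\kappa_2(c_\alpha^*,c_\alpha)=1$. So the first sum in $Z$ contributes $\frac w2(\id\otimes\phi_u)(K+K^T)=w(C+\Sigma_u)$, where $T$ exchanges the tensor factors.

By the formula for cumulants of products \cite[Lecture 11]{NS06}, the alternating cumulants of $X,X^*$ of even length equal $n$ and all the others vanish. Hence a link contributes
\[
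n\sum_{r\ge1}w^{2r-1}\left(M_2^rM_1^{r-1}x_{j_1}^2+M_1^rM_2^{r-1}x_{j_2}^2\right)=wn\gamma\left(M_2x_{j_1}^2+M_1x_{j_2}^2\right).
\]
These terms cancel the link terms in \eqref{force}. By \eqref{sigma},
\[
D^{-1}+wR_Z^\BB(wD)=1+Cw^2+wR(w)-w\sum_jb_j(x_j).
\]
Now \eqref{opR} gives $\tau[(1+Cw^2+wR(w)-wF)^{-1}]=\tau(D)=1$. By \eqref{scalarR}, $R_F(w)=Cw+R(w)$.
\end{proof}

Let $\MM_d=\{u\mapsto\phi_u(p):p\in\EE_d\}\subset\OO$.

\begin{proposition}\label{criterion}
Suppose that a system $\mathscr S$ satisfies the following conditions.
\begin{enumerate}[(A)]
\item $k_R+k_{\mathscr S}$ is symmetric in $(u,v)$.
\item The functions $\phi_u(\sum_jx_j^2)$ and $\phi_u(\sum_jx_j^4)$ belong to $\MM_1$.
\item In $\Sigma_u$, the coefficient of each $x_j^3$ belongs to $\MM_2$, and the coefficients of each $x_j$ and $x_j^2$ belong to $\MM_3$.
\end{enumerate}
Then a tensor $K$ as in Proposition \ref{construct} exists for all large $C$.
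\end{proposition}

\begin{proof}
By (B), there are numbers $\lambda_j$ such that $\phi_u(\sum_j(x_j^2-\lambda_jx_j))$ is constant. Adding large constants and normalizing, we obtain strictly positive polynomials $q_j$ of degree two such that $Q_2=\sum_jq_j(x_j)$ satisfies $\phi_u(Q_2)=1$. Put $Q_4=\sum_jx_j^4$ and
\[
\widetilde\Sigma_u=\Sigma_u-(\id\otimes\phi_u)(Q_4\otimes Q_2+Q_2\otimes Q_4)=\Sigma_u-Q_4-\phi_u(Q_4)Q_2.
\]
Each $\sigma_{j,u}$ is monic, so $\widetilde\Sigma_u\in\EE_3$. By (A), $\phi_v(\widetilde\Sigma_u)$ is symmetric. By (B), condition (C) holds for $\widetilde\Sigma$ too. Since $\phi_0(\widetilde\Sigma_u)=\phi_u(\widetilde\Sigma_0)\in\MM_3$, the constant coefficient of $\widetilde\Sigma$ also lies in $\MM_3$. Thus
\[
\widetilde\Sigma\in\EE_2\otimes\MM_3+\EE_3\otimes\MM_2.
\]
Let $\Phi:\EE_3\to\MM_3$ be the map $p\mapsto\phi_\cdot(p)$. Choose a linear right inverse $\iota$ with $\iota(\MM_2)\subset\EE_2$, and put
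\[
K_1=(\id\otimes\iota)\widetilde\Sigma,\qquad K_2=(\iota\Phi\otimes\iota)\widetilde\Sigma,\qquad \widetilde K=K_1+K_1^T-K_2.
\]
As $(\Phi\otimes\id)\widetilde\Sigma$ is symmetric, so is $K_2$, and $(\id\otimes\Phi)K_1^T=(\id\otimes\Phi)K_2$. Hence $\widetilde K$ is a symmetric element of $\EE_2\otimes\EE_3+\EE_3\otimes\EE_2$ with $(\id\otimes\Phi)\widetilde K=\widetilde\Sigma$. The symmetric tensor
\[
K=Q_4\otimes Q_2+Q_2\otimes Q_4+\widetilde K+C\,1\otimes1
\]
therefore satisfies \eqref{Keq}.

Distribute $C$ equally over the pairs $(j,l)$. Then we can take
\[
K_{jl}(x,y)=x^4q_l(y)+q_j(x)y^4+\widetilde K_{jl}(x,y)+C',
\]
where $C'$ is a positive multiple of $C$, and $\widetilde K_{jl}$ is independent of $C$ and contains only monomials $x^ay^{a'}$ with $a,a'\le3$ and $(a,a')\ne(3,3)$. Put
\[
W_0=1+x^2+y^2+x^2y^2,\qquad W_1=x^4+y^4+x^4y^2+x^2y^4.
\]
We split $K_{jl}$ into three good sums of squares.

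First, $x^4q_l(y)+q_j(x)y^4-2\epsilon W_1$ is one for small $\epsilon>0$. Second, each monomial of $\widetilde K_{jl}$ is a product $pq$, where $q$ is in the list \eqref{monomials} and $p$ is among its first four members. Since $\delta q^2\pm2pq+\delta^{-1}p^2$ is a square for every $\delta>0$, the polynomial $\widetilde K_{jl}+\epsilon W_1+AW_0$ is a good sum of squares for large $A$. Third, in $\epsilon W_1-AW_0+C'$ write
\[
\epsilon x^4y^2-Ax^2y^2=\epsilon y^2\left(x^2-\frac A{2\epsilon}\right)^2-\frac{A^2}{4\epsilon}y^2
\]
and then complete the squares in $x^2$ and in $y^2$. For large $C'$ the result is a good sum of squares.
\end{proof}

It remains to construct a system with a link that satisfies (A), (B) and (C).

\subsection{The obstruction on the diagonal}

For $k\in\OO\otimes\OO$, define its \emph{defect} and its \emph{potential} by
\[
\omega[k]=k(u,v)-k(v,u),\qquad \chi[k](u)=\int_0^uw(r)^2\left(\partial_uk-\partial_vk\right)(r,r)\,dr.
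\]
Both are linear in $k$. The potential is zero exactly when the defect vanishes to second order on the diagonal.

Call a function $\chi$ \emph{admissible} if $\chi=O(u^3)$ as $u\to0$ and
\[
\chi=\chi_1+2\log\chi_2,
\]
where $\chi_1,\chi_2$ are real rational functions without real poles, $\chi_1=O(1+|w|)$ and $\chi_2>0$ on $\RR$, and $\chi_2(0)=1$. Admissible functions form an additive group.

\begin{lemma}\label{potentials}
The term of a block in a pairing, the term of a link, and $k_R$ have the respective potentials
\begin{gather}
w\mu_u(b)-t^2-s^2-2\left(g+\frac hg-2\right)+2\log h,\label{chiblock}\\
2n\left(1-\gamma+\log\gamma\right),\qquad wR(w)-2\int_0^wR(r)\,dr.\label{chilink}
\end{gather}
All three are admissible.
\end{lemma}

\begin{proof}
By analyticity it suffices to check the formulas near $u=0$. For a block, $k=-\mu_v(b)/w-\ell/w^2$ with $\ell(u,v)=\mu_v(\Theta_u)-1$. By Lemma \ref{BS}, on the diagonal we have $\ell=0$ and
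\[
-\partial_v\ell=\partial_u\ell=\frac d{du}\int\log\Theta_u\,d\mu_{\rm sc}.
\]
Hence $\chi[k]=w\mu_u(b)-2\int\log\Theta_u\,d\mu_{\rm sc}$, and \eqref{sumrule} gives \eqref{chiblock}. For a link, $k=-n\gamma(M_2\hat M_1+M_1\hat M_2)$. On the diagonal,
\[
w^2(\partial_uk-\partial_vk)=-2nw^2M_1M_2\gamma'=-2n(1-\gamma^{-1})\gamma'.
\]
The formula for $k_R$ follows by integration by parts.

Every potential is $O(u^3)$ at the origin. The other conditions are clear for blocks, and follow from \eqref{gamma} for links. For $k_R$, partial fractions give
\[
\int_0^wR(r)\,dr=R_1(w)+\log\prod_p\left(1-\frac wp\right)^{\operatorname{res}_pR},
\]
where $R_1$ is rational and $O(1+|w|)$. The poles $p$ are nonreal and come in conjugate pairs with equal integer residues. So the product is a positive rational function.
\end{proof}

The argument $h$ of the logarithm in \eqref{chiblock} decays at infinity, whereas $\gamma$ grows. This is why links are needed.

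\begin{lemma}\label{neutral}
For every admissible $\chi$ there is a system $\mathscr N$, containing a link, with $\chi[k_{\mathscr N}]=-\chi$.
\end{lemma}

\begin{proof}
Take $N\ge3$ standard blocks with $t=s=0$, and a link of multiplicity $n$ together with its two blocks. After their potentials are added to $\chi$, the argument of the logarithm is $\chi_2\gamma^n(1+w^2)^{-N-2}$. The function $\chi_2$ is comparable to $(1+u^2)^j$ for some integer $j$. Choose $N$ so large that $n=3(N+3)-j$ is positive. By \eqref{gamma}, the argument is then comparable to $1+w^2$. Let $h$ be its reciprocal, and add the block $(0,0,h)$. The sum of $\chi$ and all the potentials is now a rational function $-\psi$, with $\psi=O(u^3)$ at the origin and $\psi=O(1+|w|)$ on $\RR$.

In three of the $N$ blocks, replace $t=0$ by functions $\theta_1,\theta_2,\theta_3\in\OO$ vanishing at $0$. By \eqref{b} and \eqref{chiblock}, this adds $\sum_i(w\theta_i'(0)\theta_i-\theta_i^2)$ to the potential. We must make this sum equal to $\psi$. Put
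\[
\beta=\frac{(2\xi-1)\psi}{w},\qquad \theta_1=\frac{\lambda w}{1+w^2}+\frac\beta\lambda.
\]
Both $\beta/\xi$ and $\psi/w^2$ lie in $\OO$. So $\theta_1'(0)=\lambda$, and
\[
w\lambda\theta_1-\theta_1^2-\psi=\lambda^2\xi^2+\left((2\xi-1)^2-1\right)\psi-\frac{\beta^2}{\lambda^2}
=\xi^2\left(\lambda^2-\frac{4\psi}{w^2}-\frac{\beta^2}{\lambda^2\xi^2}\right).
\]
For large $\lambda$ the last bracket is positive, hence equal to $a_2^2+a_3^2$ with $a_2,a_3\in\OO$. Take $\theta_2=\xi a_2$ and $\theta_3=\xi a_3$. Their derivatives vanish at $0$, so the sum equals $\psi$.
\end{proof}

\subsection{Defects with zero potential}

Let $P$ be a polynomial that is positive on $\RR$ and divisible by $1+u^2$. It will be chosen below. Put
\[
L_a=\{f\in\OO:P^af\text{ is a polynomial}\},\qquad L_a^0=\{f\in L_a:f(0)=0\}.
\]
Thus $L_a$ consists of the fractions $p/P^a$ with $\deg p\le a\deg P$. The degree of $P$ is even, so factoring $p$ over $\RR$ shows that each element of $L_{a+a'}$ is the product of an element of $L_a$ and an element of $L_{a'}$. Each nonnegative element of $L_{2a}$ is a sum of two squares from $L_a$.

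Let $\mathcal W$ be the space of antisymmetric elements of $L_8\otimes L_8$ that vanish to second order on the diagonal. Apart from the degree bounds, the next lemma is an instance of a known description of K\"ahler differentials; compare \cite{NW08}.

\begin{lemma}\label{cubic}
Every $\omega\in\mathcal W$ is a linear combination of products $\Delta a_1\,\Delta a_2\,\Delta a_3$ with $a_1\in L_{11}$ and $a_2,a_3\in L_5$.
\end{lemma}

\begin{proof}
By antisymmetry, the numerator of $\omega$ is divisible by $(v-u)^3$. Put $c_1=1/(1+u^2)$ and $c_2=u/(1+u^2)$. Then
\[
\Delta c_1=-\frac{(v-u)(u+v)}{(1+u^2)(1+v^2)},\qquad \Delta c_2=\frac{(v-u)(1-uv)}{(1+u^2)(1+v^2)},
\]
and $\delta:=(\Delta c_1)^2+(\Delta c_2)^2=(v-u)^2/((1+u^2)(1+v^2))$. Put $\omega_i=\omega\,\Delta c_i/\delta^2$. It is obtained from $\omega$ by dividing by $(v-u)^3$ and multiplying by a symmetric polynomial of degree three in each variable. So $\omega_i$ is a symmetric element of $L_8\otimes L_8$, and
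\[
\omega=\sum_{i,j=1}^2\omega_i\,\Delta c_i\,(\Delta c_j)^2.
\]
Symmetric tensors are spanned by the products $f\hat f$. It therefore suffices to treat $f_1\hat f_1f_2\hat f_2\,\Delta a_1\Delta a_2\Delta a_3$ with $f_1,f_2\in L_4$ and $a_1,a_2,a_3\in L_1$. Expanding both sides verifies the identity
\[
f\hat f\,\Delta a\,\Delta c=\Delta(fa)\,\Delta(fc)-\Delta(fac)\,\Delta f.
\]
Apply it with $f_1$ to the first and second factors, and then with $f_2$ to the first and third factors. In the resulting products the first function lies in $L_{11}$ and the other two lie in $L_5$.
\end{proof}

\subsection{Construction of the system}

\noindent\emph{Step 1: twins.} For a standard block, \eqref{Theta} becomes
\begin{equation}\label{std}
\Theta_u=(x-t)^2\left(-w^2x^2-sx+\frac{s^2}h+\frac h{g^2}\right)+g(x-t)\left(\frac{2s}h-x\right)+\frac{g^2}h,
\end{equation}
where $h=1/(1+w^2)$ and $g=1/(1+2w^2)$. Put
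\[
P_0=\left((1+u^2)(1+w^2)(1+2w^2)\right)^2.
\]
The \emph{twin} $\{t,s\}$ is the system formed by the two standard blocks with parameters $(t,s)$ and $(t,-s)$. In its pairing, the terms that are odd in $s$ cancel. By \eqref{moments}, \eqref{b} and \eqref{std}, the pairing equals
\begin{equation}\label{twin}
k_0+k_1(t)+k_2(s)+2\hat t^{\,2}(\Delta t)^2-2\frac{s^2}\xi(\Delta t)^2.
\end{equation}
Here $k_0$ is the pairing of $\{0,0\}$. Each of $k_1(f)$ and $k_2(f)$ is a combination of
\[
f^2,\qquad f\hat f,\qquad \hat f^{\,2},\qquad f'(0)\hat f,
\]
whose coefficients are fixed rational functions with denominators dividing $u^2P_0(u)P_0(v)$. The essential feature of \eqref{twin} is that it has no term of degree four in $s$.

The five terms in \eqref{twin} scale differently when $t$ and $s$ are multiplied by constants. So each of them lies in $\OO\otimes\OO$, and \eqref{chiblock} gives
\begin{equation}\label{chitwin}
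\chi[k_1(t)]=2\left(wt'(0)t-t^2\right),\qquad \chi[k_2(s)]=2\left(wg\,s'(0)s-s^2\right).
\end{equation}

\medskip\noindent\emph{Step 2: four fixed systems.} Put $e_1=u/(1+u^2)$. The functions
\begin{equation}\label{four}
\chi[k_R],\qquad \chi[k_0],\qquad 2(we_1-\varrho),\qquad 2(wge_1-\varrho)
\end{equation}
are admissible. Let $\mathscr N_R,\mathscr N_0,\mathscr N_1,\mathscr N_2$ be systems that cancel them, as in Lemma \ref{neutral}. Now fix a positive polynomial $P$, divisible by $P_0$, such that $L_1$ contains $R(w)/w$ and all moments \eqref{moments} and force coefficients of these four systems. Their pairings then lie in $L_1\otimes L_1$.

\medskip\noindent\emph{Step 3: spanning families.} There are finite families $(e_i)_{i\le p}$ spanning $L_7^0$ and $(f_i)$ spanning $L_6^0$ such that
\begin{equation}\label{frame}
f_1=e_1,\qquad e_i'(0)=f_i'(0)=0\ \ (i\ge2),\qquad \sum_ie_i^2=\sum_if_i^2=\varrho.
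\end{equation}
Indeed, $\varrho-e_1^2=\varrho^2$, and every element of $L_7$ that vanishes to second order at $0$ is bounded by a multiple of $\varrho$. Take a basis of these elements, scaled so that the sum of its squares is at most $\varrho^2$. Write the difference as a sum of two more squares from $L_7$. These two functions are bounded by $\varrho$, so they also vanish to second order. The same argument applies to $L_6$.

By \eqref{frame}, the sums $\sum_ik_1(e_i)$ and $\sum_ik_2(f_i)$ have denominators dividing $u^2P(u)^8P(v)^8$. They lie in $\OO\otimes\OO$, and hence in $L_8\otimes L_8$. By \eqref{chitwin}, their potentials are the last two functions in \eqref{four}. Consequently the defects
\begin{align*}
\Omega_R&=\omega[k_R+k_{\mathscr N_R}],&\Omega_1&=\omega\Big[\sum_ik_1(e_i)+k_{\mathscr N_1}\Big],\\
\Omega_0&=\omega[k_0+k_{\mathscr N_0}],&\Omega_2&=\omega\Big[\sum_ik_2(f_i)+k_{\mathscr N_2}\Big]
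\end{align*}
all belong to $\mathcal W$.

Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_p)$ run through the $6^p$ vectors, counted with repetition, whose coordinates are chosen from the list $-1,0,0,0,0,1$. Put $t_\varepsilon=\sum_i\varepsilon_ie_i$. Under the uniform distribution, the $\varepsilon_i$ have the same joint moments up to order four as independent centered Gaussians of variance $\frac13$. With $\nu=6^p/3$, Wick's formula gives
\begin{equation}\label{design}
\sum_\varepsilon t_\varepsilon\otimes t_\varepsilon=\nu\sum_ie_i\otimes e_i,\qquad \sum_\varepsilon t_\varepsilon^4=\nu\varrho^2,
\end{equation}
and also
\[
\Omega_4:=\sum_\varepsilon\Delta(t_\varepsilon^2)(\Delta t_\varepsilon)^2=\nu\,\Delta\varrho\,\Big(\varrho+\hat\varrho-2\sum_ie_i\hat e_i\Big)\in\mathcal W.
\]
By polarization, the $(\Delta t_\varepsilon)^2$ span all products $\Delta a\,\Delta c$ with $a,c\in L_7$. So Lemma \ref{cubic} shows that $\mathcal W$ lies in the range of the linear map
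\begin{equation}\label{onto}
(a_\varepsilon)_\varepsilon\longmapsto\sum_\varepsilon\Delta a_\varepsilon\,(\Delta t_\varepsilon)^2,\qquad a_\varepsilon\in L_{11}.
\end{equation}

\medskip\noindent\emph{Step 4: condition (A).} Let $\Lambda$ be a large integer and let $q=\dim L_6^0$. We define $\mathscr S$ as the disjoint union of
\begin{itemize}
\item two twins $\{\Lambda t_\varepsilon,s_{\varepsilon,1}\}$ and $\{\Lambda t_\varepsilon,s_{\varepsilon,2}\}$ for each $\varepsilon$;
\item $q$ further twins $\{0,s_1\},\dots,\{0,s_q\}$;
\item one copy of $\mathscr N_R$, $6\nu+q$ copies of $\mathscr N_0$, $2\nu\Lambda^2$ copies of $\mathscr N_1$, and $\Lambda^4$ copies of $\mathscr N_2$.
\end{itemize}
The functions $s_{\varepsilon,i},s_l\in L_6^0$ are still to be chosen. We require that
\begin{equation}\label{ssum}
\sum_{\varepsilon,i}s_{\varepsilon,i}\otimes s_{\varepsilon,i}+\sum_{l=1}^qs_l\otimes s_l=\Lambda^4\sum_if_i\otimes f_i.
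\end{equation}
Recall that $k_1$ and $k_2$ are quadratic maps. If \eqref{ssum} holds, then \eqref{twin} and \eqref{design} give
\begin{equation}\label{total}
\omega[k_R+k_{\mathscr S}]=\Omega(\Lambda)+2\Lambda^2\sum_\varepsilon\Delta\left(\frac{s_{\varepsilon,1}^2+s_{\varepsilon,2}^2}{\xi}\right)(\Delta t_\varepsilon)^2,
\end{equation}
where
\[
\Omega(\Lambda)=\Omega_R+(6\nu+q)\Omega_0+2\nu\Lambda^2\Omega_1+\Lambda^4(\Omega_2+4\Omega_4).
\]
The element $\Omega(\Lambda)$ does not depend on the functions $s_{\varepsilon,i},s_l$. It has size $O(\Lambda^4)$ in the fixed finite-dimensional space $\mathcal W$.

A linear right inverse of \eqref{onto} on $\mathcal W$ gives functions $a_\varepsilon\in L_{11}$ with supremum norm $O(\Lambda^2)$ such that
\[
2\Lambda^2\sum_\varepsilon\Delta a_\varepsilon\,(\Delta t_\varepsilon)^2=-\Omega(\Lambda).
\]
Adding constants of size $O(\Lambda^2)$ does not change $\Delta a_\varepsilon$, so we may assume $a_\varepsilon\ge0$. Since $\xi a_\varepsilon\in L_{12}$, we can write $\xi a_\varepsilon=s_{\varepsilon,1}^2+s_{\varepsilon,2}^2$ with $s_{\varepsilon,i}\in L_6$. These functions vanish at $0$ and have supremum norm $O(\Lambda)$.

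The first sum in \eqref{ssum} is therefore $O(\Lambda^2)$, while $\sum_if_i\otimes f_i$ is a fixed positive definite tensor in $L_6^0\otimes L_6^0$. For large $\Lambda$, the right side of \eqref{ssum} minus the first sum is positive definite. It can thus be written as $\sum_{l=1}^qs_l\otimes s_l$. With these choices \eqref{ssum} holds and \eqref{total} vanishes. This proves (A).

\medskip\noindent\emph{Step 5: conditions (B) and (C).} The space $\MM_1$ contains $1$ and every $t_\varepsilon$, so $\MM_1\supset L_7$. By polarization, the $t_\varepsilon^2$ span all products of two of the $e_i$, and the $t_\varepsilon^3$ span all products of three. The formula for $m_2$ in \eqref{moments} then gives $\MM_2\supset L_{14}$. In $m_3$ the terms $2tg+gs$ lie in $L_8\subset\MM_2$, so $\MM_3\supset L_{21}$.

Sum $m_2$ or $m_4$ over all blocks of all twins. By \eqref{frame}, \eqref{design} and \eqref{ssum}, the result is a linear combination of $\varrho,g,\varrho^2,g\varrho,g^2$ and $h$. These functions lie in $L_1$, as do the moments of the remaining blocks. This proves (B).

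For a block of a twin, we read the coefficients of $\sigma_u$ from \eqref{std}. The coefficient of $x^3$ is affine in $t,s$. The coefficient of $x^2$ is at most quadratic in $t,s$. In the coefficient of $x$, the only terms of higher degree are multiples of $t^2s$ and $ts^2$. All other denominators divide $u^2P$, and the coefficients are bounded. Since $t\in L_7$ and $s\in L_6$, the three coefficients lie in $L_8$, $L_{15}$ and $L_{21}$, respectively. The force coefficients of the remaining blocks lie in $L_1$. This proves (C).

The system $\mathscr S$ contains a link, because $\mathscr N_R$ does. Propositions \ref{criterion} and \ref{construct} now give Theorem \ref{real}. \qed

\section{Proof of Theorem \ref{main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{main}]
For (i), apply Theorem \ref{real} with $R=0$ and divide by $\sqrt C$.

For (ii), let
\[
F=c+\sum_ic_ix_i+\sum_{a,b}A_{ab}x_ax_b+\sum_{a,i,b}f_{aib}\,x_ax_ix_b
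\]
be standard semicircular, with indices in $\{1,\dots,d\}$. The matrices $A$ and $B_i=(f_{aib})_{a,b}$ are Hermitian. For $t\in\RR^d$, let $F(t)$ be the value of the polynomial at $t$, and let $F_3(t)$ be its cubic part. Define
\[
\eta(\Gamma)=\sum_iB_i\Gamma B_i,\qquad N(t)=\sum_i\left(B_it\,\mathbf e_i^*+\mathbf e_it^*B_i\right),
\]
where $(\mathbf e_i)$ is the standard basis of $\mathbb C^d$. Thus $N(t)_{ab}=\sum_j(f_{abj}+f_{jab})t_j$ and $t^*N(t)t=2F_3(t)$.

\medskip\noindent\emph{Step 1: a finite system of equations.} For small real $w$, put $D=(1+w^2-wF)^{-1}$ and $\phi(G)=\tau(GD)$. By \eqref{scalarR}, $\phi(1)=1$. Since $\phi(D^{-1})=1$, it follows that $\phi(F)=w$. Put
\[
t_a=\phi(x_a),\qquad y_a=x_a-t_a,\qquad \Gamma_{ba}=\phi(y_ay_b).
\]
The Neumann series shows that \eqref{SD} applies to products involving $D$, with $\partial_iD=w(D\otimes1)(\partial_iF)(1\otimes D)$. Taking $G=y_bDy_a$ gives
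\[
\phi(y_ax_iy_b)=w(\Gamma B_i\Gamma)_{ba}.
\]
Take next $G=D$ and $G=Dy_a$, and expand $\phi(F)$. We obtain
\begin{align}
t&=w\,\nabla_t\left(F(t)+\Tr N(t)\Gamma\right),\label{E1}\\
\Gamma&=1+\left(wA+wN(t)+w^2\eta(\Gamma)\right)\Gamma,\label{E2}\\
w&=F(t)+\Tr(A+N(t))\Gamma+w\Tr\Gamma\eta(\Gamma).\label{E3}
\end{align}
Equations \eqref{E1} and \eqref{E2} say that $(t,\Gamma)$ is a critical point of
\begin{align*}
\Psi={}&w\left(F(t)+\Tr(A+N(t))\Gamma\right)+\frac{w^2}2\Tr\Gamma\eta(\Gamma)\\
&-\frac{|t|^2}2-\Tr(\Gamma-1)+\log\det\Gamma.
\end{align*}
So along the solution, $d\Psi/dw$ is the right side of \eqref{E3}, and $\Psi=w^2/2$. Subtracting this from $w$ times \eqref{E3} gives
\begin{equation}\label{E4}
w^2\Tr\Gamma\eta(\Gamma)+|t|^2+2\Tr(\Gamma-1)-2\log\det\Gamma=w^2.
\end{equation}

The polynomial system \eqref{E1}, \eqref{E2} has invertible Jacobian in $(t,\Gamma)$ at $w=0$. Hence $t$ and $\Gamma$ are algebraic functions of $w$. By \eqref{E4}, $\log\det\Gamma$ is algebraic too. The logarithm of a nonconstant algebraic function is not algebraic, since its differential has a nonzero residue on the associated compact Riemann surface. Therefore
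\begin{equation}\label{E5}
\det\Gamma=1,\qquad w^2\Tr\Gamma\eta(\Gamma)+|t|^2+2\Tr(\Gamma-1)=w^2.
\end{equation}

\medskip\noindent\emph{Step 2: continuation to all real $w$.} Let $\mathcal C$ be the smooth projective real curve whose function field is generated by $w$, the $t_a$, and the real and imaginary parts of the $\Gamma_{ab}$. The identities \eqref{E1}--\eqref{E3} and \eqref{E5} hold on $\mathcal C$. By the implicit function theorem, there is exactly one point $p_0$ at which $(w,t,\Gamma)=(0,0,1)$, and $w$ is a local coordinate there. The component of $\mathcal C(\RR)$ through $p_0$ is a circle. Remove the poles of $w$ from it, and let $\mathcal J$ be the component of what remains that contains $p_0$.

Consider the set of points of $\mathcal J$ at which $t,\Gamma$ are finite and $\Gamma>0$. It is open. On this set $\Tr\Gamma\eta(\Gamma)\ge0$, and $\det\Gamma=1$ gives $\Tr(\Gamma-1)\ge0$, with equality only for $\Gamma=1$. So \eqref{E5} yields
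\begin{equation}\label{E6}
|t|\le|w|,\qquad 0\le\Tr(\Gamma-1)\le w^2.
\end{equation}
Together with $\det\Gamma=1$, these bounds show that the set is also closed. It is therefore all of $\mathcal J$.

By \eqref{E6}, $p_0$ is the only zero of $w$ on $\mathcal J$. Since $w$ changes sign there, $\mathcal J$ is not the whole circle. It is thus an arc, and $w$ tends to $+\infty$ at one end and to $-\infty$ at the other. Consequently, for every real $w$ there is a solution of \eqref{E1}--\eqref{E3} and \eqref{E5} with $t\in\RR^d$ and $\Gamma>0$.

\medskip\noindent\emph{Step 3: large $w$.} Rewrite \eqref{E2} as
\begin{equation}\label{E7}
\Gamma^{-1}+w^2\eta(\Gamma)=1-wA-wN(t).
\end{equation}
Let $V$ be the sum of the ranges of the $B_i$, let $\Pi$ be the orthogonal projection onto $V$, and denote compressions by subscripts. Both $\eta(\Gamma)$ and $N(t)$ compress to zero on $V^\perp$. Hence $(\Gamma^{-1})_{V^\perp}=1-wA_{V^\perp}$. This is positive for all real $w$, so $A_{V^\perp}=0$. If $V=0$, we conclude that $F$ is linear, and it is centered, as required.

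Suppose that $V\ne0$. Below, $\delta$ denotes positive constants independent of $w$. By Jacobi's identity for complementary minors,
\[
\det\Gamma_V=\det\Gamma\cdot\det(\Gamma^{-1})_{V^\perp}=1.
\]
By \eqref{E6} and \eqref{E7}, $\Tr\eta(\Gamma)=\Tr\big(\Gamma\sum_iB_i^2\big)$ is bounded for $w\ge1$. Since $\sum_iB_i^2\ge\delta\Pi$, the matrix $\Gamma_V$ is bounded. Its determinant is one, so $\Gamma_V\ge\delta$, and hence $\eta(\Gamma)\ge\delta\Pi$.

As $N(t)$ depends only on the vectors $B_it=B_i\Pi t$, equation \eqref{E7} now forces $|\Pi t|\ge\delta w$ for large $w$. On the other hand, \eqref{E3} and the trace of \eqref{E2} give $wF(t)=w^2-\Tr(\Gamma-1)$. By \eqref{E6}, $|F(t)|\le w$, and so $F_3(t)=O(w^2)$. Evaluating \eqref{E7} on the vector $t$, we find
\[
\delta w^4\le w^2\,t^*\eta(\Gamma)t\le|t|^2-w\,t^*At-2wF_3(t)=O(w^3).
\]
This is impossible for large $w$. Hence $V=0$.
\end{proof}

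\begin{remark}
Finiteness of the number of variables is used to obtain algebraic functions, and from them the identity $\det\Gamma=1$. We do not know whether $I_1(f_1)+I_2(f_2)+I_3(f_3)$ can be semicircular when $f_3\ne0$ and the kernels are merely square integrable and mirror symmetric.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) The function $2w/(1+w^2)$ has residue $1$ at $\pm i$. For large $C$, Theorem \ref{real} gives Wigner polynomials $F_\pm$ of degree four with $R$-transforms $Cw\pm2w/(1+w^2)$. Neither is semicircular. If we build them from disjoint sets of variables, they are free and their sum has $R$-transform $2Cw$. Divide both by $\sqrt{2C}$.

(b) We may assume $N\ge2$. The function $R(w)=\frac d{dw}\big(w^2/(1+w^2)\big)^N$ has zero residues, and its Taylor series starts with $2Nw^{2N-1}$. Apply Theorem \ref{real} and divide by $\sqrt C$. The result has the free cumulants of the standard semicircular law up to order $2N-1$, and $\kappa_{2N}\ne0$.

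(c) Let $\mathsf P$ be the projection onto the first chaos. Let $F$ be as in Theorem \ref{main}(i), so that $\theta=\|\mathsf PF\|_2<1$. Let $G$ be any standard semicircular Wigner polynomial in variables $x_i$. Take copies $F_{ij}$ of $F$, $1\le j\le n$, in disjoint sets of variables. Let $\widetilde G$ be obtained from $G$ by substituting $n^{-1/2}\sum_jF_{ij}$ for $x_i$. The $F_{ij}$ form a semicircular system, so $\widetilde G$ is again a standard semicircular Wigner polynomial.

Expand $\widetilde G$ in the products \eqref{wick} formed from the $F_{ij}$. By freeness, products with at least two factors are orthogonal to the first chaos. If $c_{i,k}$ is the coefficient of $U_k(x_i)$ in $G$, then the coefficient of $U_k(F_{ij})$ in $\widetilde G$ is $n^{-k/2}c_{i,k}$. The projections of the terms belonging to different pairs $(i,j)$ are orthogonal. Separating $k=1$ from $k\ge2$, we get
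\[
\|\mathsf P\widetilde G\|_2\le\theta\|\mathsf PG\|_2+\Big(\sum_i\sum_{k\ge2}n^{1-k}|c_{i,k}|^2\Big)^{1/2}\le\theta\|\mathsf PG\|_2+n^{-1/2}.
\]
Choose $n$ with $n^{-1/2}<(1-\theta)\varepsilon$. After finitely many iterations the norm is less than $\varepsilon$.
\end{proof}

\end{document}
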